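\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert_\infty}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{A Short Proof That Convolutional and Residual Networks\\ Contain Lottery Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random convolutional network can be pruned to approximate a given target network that is narrower by a logarithmic factor. Burkholz (2022) obtained this for general activation functions and residual architectures by a reduction to Lueker's theorem on random subset sums. We give a short proof that includes the subset sum theorem. Its core is that the odds against hitting a random target shrink, in expectation, by a fixed factor with every new summand. We also repair an error estimate in the construction with one extra layer. For very deep and narrow targets of depth $L$, the repair costs either a factor $O(\log L)$ in width or a rescaling of the initial weights.
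\end{abstract}

\section{Introduction}
Pruning can uncover small, trainable subnetworks of large neural networks \citep{frankle}. According to the Strong Lottery Ticket Hypothesis \citep{ramanujan}, a large enough random network even contains a subnetwork, a strong lottery ticket (LT), that imitates a given target without any training. \citet{conv} treats convolutional targets of depth $L$ with signed inputs, biases, and general activation functions. The random network has depth $2L$ or $L+1$, and in the second case skip connections are allowed.

A complete proof of these results is spread over several papers. It needs the subset sum theorem of \citet{lueker}, its extension to other distributions, an argument that products of weights qualify, and the reduction from networks to subset sums. We give a direct argument instead. The only tools that we take for granted are the inequalities of Markov and Hoeffding.

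\subsection{Contributions}
1) We prove the subset sum theorem by a single contraction estimate, which applies to uniform weights and to products of weights alike.
2) We derive both existence theorems of \citet{conv} from one scalar lemma and one union bound. The block sizes are explicit, so no implicit equation for the number of subset sum problems has to be solved.
3) We account for the fact that different copies of a channel carry different errors, which the original $(L+1)$ proof omits. Section~\ref{sec:one} states the effect on the constant and the one regime in which we do not obtain a constant independent of the depth.

\subsection{Related Literature}
\citet{malach} proved the existence of strong LTs in fully-connected ReLU networks. \citet{orseau} and \citet{pensia} made the overhead logarithmic. The latter introduced subset sums to the subject, with one problem for each sign of the input. Convolutional networks were studied by \citet{cnn} for positive inputs and by \citet{conv} in general, and equivariant networks by \citet{ferbach}. The pruning patterns that we use are not new. Univariate filters, constant channels, the local linearization of the activation function, and copies of channels all come from \citet{conv,depth}. Our contribution is their analysis.

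The idea of following the measure $v$ of the approximable numbers, and its expected growth by a multiple of $v(1-v)$, are due to \citet{lueker}. His proof continues with a nonlinear transformation akin to the log-odds, Azuma's inequality, and a case analysis. \citet{universal} extend the result to non-identical distributions and larger targets. The simplest earlier proof that we know, and the closest to ours, is by \citet{revisit}. It stops the process at $v=1/2$, controls the first phase by a reverse Markov inequality and domination by geometric variables, and treats the second phase separately. \citet{kumar} carry this out in a discrete setting. \citet{chen} compare the first phase with the logistic differential equation and also split at $1/2$. We use the same two facts about $v$ as \citet{revisit}, its drift and that it at most doubles, and observe that they make $(1-v)/v$ contract. This removes the phases, the stopping times, and the domination argument.

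\section{Background and notation}
The target network $f_t$ has depth $L$, channel numbers $c_0,\dots,c_L$, inputs $x^{(0)}\in\mathcal D$, and layers
\begin{equation}\label{eq:net}
x^{(l)}_i=\phi\Big(\sum_j W^{(l)}_{ij}*x^{(l-1)}_j+b^{(l)}_i\Big)+\sum_{s=1}^{l-1}\sum_j M^{(l,s)}_{ij}*x^{(s)}_j .
\end{equation}
We write a convolution as $W*x=\sum_q W_qP_qx$, where $P_qx$ is the shifted, zero-padded, and possibly subsampled tensor that filter entry $q$ reads. Each $P_q$ is linear and does not increase the maximum norm. The unshifted entry $q=1$ reads no padding, so $P_1$ preserves constants and is the identity at stride $1$.

As in \citet{conv}, all target parameters and all entries of $x^{(0)},\dots,x^{(L)}$ lie in $[-1,1]$, and $\phi$ has Lipschitz constant $T$ on an interval containing all pre-activations that occur. We exclude the trivial case $\phi\equiv0$. Layer $l$ has $N_{w,l}\ge1$ nonzero weights and biases and $N_{m,l}$ nonzero skip parameters, and $N\ge L$ is the total number. We take $T$ large enough that $TN_{w,l}\ge1$. This is automatic for ReLU, Leaky ReLU, and tanh, and the original error recursion tacitly uses a normalization of this kind as well. Given $\epsilon,\delta\in(0,1)$, we set
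\[
B_l=2(TN_{w,l}+N_{m,l}),\qquad \eta_l=\frac{\epsilon}{\prod_{s=l+1}^{L}B_s},\qquad \Lambda_l=\log\frac{N}{\delta\eta_l}.
\]

The source network $f_0$ has $n_l$ channels in layer $l$, and its output consists of the first $c_L$ channels of its last layer. A source layer that stands for a target layer has the same filter size and stride. The additional layers have stride $1$. An LT $f_\epsilon\subset f_0$ arises by setting parameters of $f_0$ to zero.

\begin{assumption}[Parameter initialization]\label{ass:init}
The parameters of $f_0$ are independent. The weights of layer $l$ follow $U[-\sigma_l,\sigma_l]$, the biases of the first layer follow $U[-\sigma_1,\sigma_1]$, and all other biases are zero. Each skip connection of the target is present between the corresponding source layers in one of two forms. Either it is \emph{residual}, that is, the identity in both networks and not prunable, or it has random prunable filters distributed like the weights of the layer in which it ends. At most one connection of the first form ends in each layer.
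\end{assumption}

\paragraph{Subset Sum Approximation}
The following lemma is proved in Appendix~\ref{app:subset}. We write $|E|$ for Lebesgue measure and put $K=4096$ and $p(m,\tau)=7\tau^{-2}e^{-m/K}$.

\begin{lemma}[Subset sum approximation]\label{lem:subset}
Let $X_1,\dots,X_m$ be independent with $\Pr(X_u\in E)\ge|E|/16$ for all Borel sets $E\subset[-1,1]$, and let $\tau\in(0,1)$. With probability at least $1-p(m,\tau)$, every $z$ with $|z|\le m/K$ satisfies $|z-\sum_{u\in S}X_u|\le\tau$ for some $S\subset\{1,\dots,m\}$.
\end{lemma}

\paragraph{Activation Functions}
Only the activation function $\phi_0$ of the additional source layers needs more than Lipschitz continuity. It has to resemble a Leaky ReLU near the origin.

\begin{assumption}[Activation function (additional layers)]\label{ass:act}
There are slopes with $\alpha_++\alpha_-\ne0$ such that $\widehat\phi(x)=\alpha_+\max\{x,0\}+\alpha_-\min\{x,0\}$ satisfies
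\[
\liminf_{\sigma\to0}\omega(\sigma)=0,\qquad\text{where}\quad \omega(\sigma)=\frac1\sigma\sup_{|x|\le2\sigma}|\phi_0(x)-\widehat\phi(x)|.
\]
\end{assumption}

This is the assumption of both theorems in \citet{conv}. In the notation used there, $\omega(a(\epsilon'')/2)\le2g(\epsilon'')$, and $g$ has to take arbitrarily small values, as \citet{depth} makes explicit. For ReLU and Leaky ReLU we have $\omega\equiv0$. With $r=1/(\alpha_++\alpha_-)$,
\begin{equation}\label{eq:id}
y=r\big(\widehat\phi(y)-\widehat\phi(-y)\big)\qquad\text{for all }y\in\mathbb R.
\end{equation}

\section{Existence Results}
Once biases are written as weights on a constant channel, every sum in Eq.~\eqref{eq:net} consists of terms $\theta P_qx_j$ with a scalar weight $\theta$. We provide several source channels that carry $x_j$. Among the random weights that read them at filter entry $q$, we keep a subset that imitates $\theta$. The two constructions provide these channels in different ways. Throughout, Assumption~\ref{ass:init} is in force and $C$ depends only on the activation functions.

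\subsection{Two Layers for One}
In the first construction, an additional layer in front of each target layer computes $\phi(\lambda x_j)$ for many random $\lambda$. Eq.~\eqref{eq:id} then recovers $\theta x_j$ from two subset sums.

\begin{theorem}[LT existence ($2L$-construction)]\label{thm:two}
Let $f_t$ have no skip connections and let $\phi_0=\phi$ satisfy Assumption~\ref{ass:act}. Let $f_0$ have depth $2L$ and activation function $\phi$. For $0\le l<L$, suppose that
\[
n_{2l+1}\ge Cc_l\Lambda_l,\qquad n_{2l+2}\ge c_{l+1}+1,\qquad \sigma_{2l+2}=|r|/\sigma_{2l+1},
\]
and that $\omega(\sigma_{2l+1})$ is small enough, as specified in Eq.~\eqref{eq:small}. Then, with probability at least $1-\delta$, some $f_\epsilon\subset f_0$ satisfies $\sup_{x\in\mathcal D}\norm{f_t(x)-f_\epsilon(x)}\le\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. This is Theorem 3.1 of \citet{conv}, whose width factor $\log\big(N/\min\{\epsilon/\prod_{s\ge l}3TN_{w,s},\delta\}\big)$ is at least $\Lambda_l/2$. As there, the threshold for $\omega$ is the accuracy that the proof needs for one weight, divided by the block size.

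\subsection{($L_0=L+1$)-Construction}\label{sec:one}
The second construction uses an additional layer only once. Afterwards, source layer $l+1$ holds many approximate copies of each channel of target layer $l$, and the next layer reads them directly.

\begin{theorem}[LT existence ($(L+1)$-construction)]\label{thm:one}
Let $f_t$ be a target network, possibly with skip connections. Let $f_0$ have depth $L+1$, with an activation function $\phi_0$ satisfying Assumption~\ref{ass:act} in its first layer and $\phi$ elsewhere. Let $\sigma_2=|r|/\sigma_1$, and let $\omega(\sigma_1)$ be small enough, as specified in Eq.~\eqref{eq:small}. Suppose that $n_{L+1}\ge c_L$ and
\[
n_{l+1}\ge Cc_l\Gamma_l\qquad(0\le l<L),
\]
where either
\begin{enumerate}
\item[(a)] $\Gamma_l=\Lambda_l+(L-l)\log(L-l)$, and $\sigma_{l+2}=1$ for $l\ge1$; or
\item[(b)] $\Gamma_l=\Lambda_l$, and $\sigma_{l+2}=1/\Lambda_l$ for $l\ge1$.
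\end{enumerate}
Then, with probability at least $1-\delta$, some $f_\epsilon\subset f_0$ satisfies $\sup_{x\in\mathcal D}\norm{f_t(x)-f_\epsilon(x)}\le\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Theorem 3.2 of \citet{conv} uses the initialization in (a) and the width factor $\log(1/\min\{\epsilon_l,\delta/\rho\})$. Here $\epsilon_l=\eta_l/(2TN_{w,l})\le\eta_l$, the first source layer uses $\epsilon_1=\eta_0$, and $\rho\ge N$ bounds the number of subset sum problems.\footnote{Where the printed statements in \citet{conv} differ from their proofs, we follow the proofs: $\delta$ is divided by $\rho$, and the small scale $\sigma$ belongs to the first of the two layers.} This factor is at least $\Lambda_l/2$.

Since $(L-l)\log(L-l)\le\Lambda_l\log_2L$, part (a) gives the original theorem for every target, with the constant $2C\log_2(2L)$. This constant is independent of $\epsilon$, $\delta$, the channel numbers, and the filter sizes, as specified in Section 3.1 of that paper. The dependence on the depth disappears if all $B_s\ge L^\gamma$ for a fixed $\gamma>0$, because then $(L-l)\log(L-l)\le\Lambda_l/\gamma$. For $T\ge1$ it suffices, for instance, that each layer has $\sqrt L$ nonzero parameters. Part (b) gives the original widths with a constant independent of the depth for every target, after a layerwise rescaling of the weights.

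We do not prove the remaining combination: unit scales and a constant independent of the depth, for targets that are deeper than any fixed power of their layer sizes. The original argument does not establish it either, as Appendix~\ref{app:copies} explains.

\section{Conclusions}
The existence of LTs in convolutional and residual networks follows from one contraction estimate, one lemma about a single weight, and an induction over the layers. We have not optimized the constants, which are far larger than those observed in the experiments of \citet{conv}. It remains open whether a different pruning pattern can remove the term $(L-l)\log(L-l)$ from Theorem~\ref{thm:one}(a).

\begin{thebibliography}{99}

\bibitem[Burkholz(2022a)]{conv}
Burkholz, R. Convolutional and residual networks provably contain lottery tickets. In \emph{International Conference on Machine Learning}, 2022a. arXiv:2205.02343.

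\bibitem[Burkholz(2022b)]{depth}
Burkholz, R. Most activation functions can win the lottery without excessive depth. In \emph{Advances in Neural Information Processing Systems}, 2022b. arXiv:2205.02321.

\bibitem[Burkholz et~al.(2022)]{universal}
Burkholz, R., Laha, N., Mukherjee, R., and Gotovos, A. On the existence of universal lottery tickets. In \emph{International Conference on Learning Representations}, 2022.

\bibitem[Chen \& Teuscher(2026)]{chen}
Chen, E. and Teuscher, C. Inverse quadratic decay in random subset sum. arXiv:2605.04465, 2026.

\bibitem[da~Cunha et~al.(2022)]{cnn}
da~Cunha, A., Natale, E., and Viennot, L. Proving the strong lottery ticket hypothesis for convolutional neural networks. In \emph{International Conference on Learning Representations}, 2022.

\bibitem[da~Cunha et~al.(2023)]{revisit}
da~Cunha, A., d'Amore, F., Giroire, F., Lesfari, H., Natale, E., and Viennot, L. Revisiting the random subset sum problem. In \emph{European Symposium on Algorithms}, 2023. arXiv:2204.13929.

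\bibitem[Ferbach et~al.(2023)]{ferbach}
Ferbach, D., Tsirigotis, C., Gidel, G., and Bose, A. A general framework for proving the equivariant strong lottery ticket hypothesis. In \emph{International Conference on Learning Representations}, 2023. arXiv:2206.04270.

\bibitem[Frankle \& Carbin(2019)]{frankle}
Frankle, J. and Carbin, M. The lottery ticket hypothesis: Finding sparse, trainable neural networks. In \emph{International Conference on Learning Representations}, 2019.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kumar \& Natale(2026)]{kumar}
Kumar, A. and Natale, E. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.

\bibitem[Lueker(1998)]{lueker}
Lueker, G.~S. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures \& Algorithms}, 12(1):51--62, 1998.

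\bibitem[Malach et~al.(2020)]{malach}
Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. Proving the lottery ticket hypothesis: Pruning is all you need. In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Orseau et~al.(2020)]{orseau}
Orseau, L., Hutter, M., and Rivasplata, O. Logarithmic pruning is all you need. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Pensia et~al.(2020)]{pensia}
Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H., and Papailiopoulos, D. Optimal lottery tickets via subset sum: Logarithmic over-parameterization is sufficient. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Ramanujan et~al.(2020)]{ramanujan}
Ramanujan, V., Wortsman, M., Kembhavi, A., Farhadi, A., and Rastegari, M. What's hidden in a randomly weighted neural network? In \emph{Computer Vision and Pattern Recognition}, 2020.

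\end{thebibliography}

\appendix

\section{Subset Sum Approximation}\label{app:subset}
\begin{proof}[Proof of Lemma~\ref{lem:subset}]
Call a number \emph{covered} if it is within $\tau$ of a subset sum. We first cover $[0,1]$ with $n=\lfloor m/2\rfloor$ variables. Put $t=\tau/2$ and
\[
E_0=[0,t],\qquad E_u=\big(E_{u-1}\cup(E_{u-1}+X_u)\big)\cap[0,1],\qquad v_u=|E_u|,\qquad Q_u=\frac{1-v_u}{v_u}.
\]
Every point of $E_u$ is within $t$ of a subset sum of $X_1,\dots,X_u$.

Condition on $X_1,\dots,X_{u-1}$ and write $v=v_{u-1}$. A point $z\in[0,1]\setminus E_{u-1}$ enters $E_u$ when $X_u$ falls into $z-E_{u-1}\subset[-1,1]$, which has probability at least $v/16$. Integrating over $z$ gives $\E[v_u-v]\ge v(1-v)/16$. As $v\le v_u\le2v$,
\[
\E[Q_{u-1}-Q_u]=\E\Big[\frac{v_u-v}{v\,v_u}\Big]\ge\frac{\E[v_u-v]}{2v^2}\ge\frac{Q_{u-1}}{32}.
\]
Removing the conditioning and iterating, we get $\E[1-v_n]\le\E Q_n\le e^{-n/32}/t$. By Markov's inequality, $1-v_n<t$ except with probability $e^{-n/32}/t^2\le5\tau^{-2}e^{-m/K}$. In that case $E_n$ meets every subinterval of $[0,1]$ of length $t$, so $[0,1]$ is covered.

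The other $k\ge m/2$ variables widen this interval. If an interval $J\supset[0,1]$ is covered and a new variable $X$ lies in $[1/2,1]$, then $J\cup(J+X)$ is a covered interval that reaches at least $1/2$ further to the right. The number $Z$ of such variables has mean at least $k/32$. For a sum of $k$ independent indicators, $\Pr(Z\le\E Z-a)\le e^{-2a^2/k}$ for $a>0$ \citep{hoeffding}. Hence $Z\ge k/64$ except with probability $e^{-m/K}$. The same holds for $[-1,-1/2]$ and the left end, so $[-m/256,m/256]$ is covered. The three failure probabilities add up to at most $p(m,\tau)$.
\end{proof}

\section{Proofs}

\subsection{Biases, Single Weights, and Tolerances}

\paragraph{Biases}
Fix $h$ with $\kappa=\phi(h)\ne0$. In Theorem~\ref{thm:two}, Assumption~\ref{ass:act} lets us also take $|\kappa|\le1$. Let $R\ge1$ be an upper bound on $|\kappa|$, $1/|\kappa|$, $|h|$, $|h/\kappa|$, $|r|$, and $|r|(|\alpha_+|+|\alpha_-|)$.

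Append to each target layer $l<L$ a channel with index $c_l+1$ and constant value $\kappa_l$. Here $\kappa_0=1$, $\kappa_l=\kappa+\kappa_s$ if a residual connection leads from layer $s$ to layer $l$, and $\kappa_l=\kappa$ otherwise. For $l\ge1$ we have $1\le\kappa_l/\kappa\le l$, and the new channel obeys Eq.~\eqref{eq:net} with the single weight $h/\kappa_{l-1}$ on the previous constant channel, at entry $q=1$. In the same way, each bias $b_i^{(l)}$ becomes a weight $b_i^{(l)}/\kappa_{l-1}$.

From now on the target has no biases, its weights lie in $[-R,R]$, and its activations lie in $[-RL,RL]$. Apart from its residual input, a channel of layer $l$ has at most $N_{w,l}$ terms $\theta P_qx_j^{(s)}$ inside $\phi$ and at most $N_{m,l}$ outside. A whole layer has at most $2N$ terms.

\begin{lemma}[Single weight]\label{lem:weight}
Let $|\theta|\le R$ and $\tau\in(0,1)$, and let all variables below be independent, with $1\le u\le m$. In each case, a set $S$ as described exists with probability at least $1-2p(m,\tau)$.
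\begin{enumerate}
\item[(i)] If $\lambda_u\sim U[-\sigma,\sigma]$, $w_u\sim U[-|r|/\sigma,|r|/\sigma]$, and $m\ge2KR$, then for all $|y|\le2$,
\[
\Big|\sum_{u\in S}w_u\phi_0(\lambda_uy)-\theta y\Big|\le R\tau+Rm\,\omega(\sigma).
\]
\item[(ii)] If $w_u\sim U[-\sigma,\sigma]$ and $KR/m\le\sigma\le1$, then for all real $x,y_1,\dots,y_m$,
\[
\Big|\sum_{u\in S}w_uy_u-\theta x\Big|\le\tau|x|+\sigma m\max_u|y_u-x|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X_u^\pm=2w_u\max\{\pm\lambda_u,0\}/r$. With probability $1/4$ we have $\pm\lambda_u\ge\sigma/2$, and given such a $\lambda_u$, the variable $X_u^\pm$ is uniform on $[-a,a]$ for some $a\in[1,2]$. So Lemma~\ref{lem:subset} applies for each sign. It gives sets $S^\pm$ whose sums $z^\pm=\sum_{u\in S^\pm}X_u^\pm$ are within $\tau$ of $\pm2\theta$. Drop the vanishing summands, so that $\pm\lambda_u>0$ on $S^\pm$, and let $S=S^+\cup S^-$. As $\widehat\phi$ is positively homogeneous,
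\[
\sum_{u\in S}w_u\widehat\phi(\lambda_uy)=\frac r2\big(z^+\widehat\phi(y)+z^-\widehat\phi(-y)\big).
\]
By Eq.~\eqref{eq:id}, this differs from $\theta y$ by at most $\frac12|r|(|\alpha_+|+|\alpha_-|)|y|\tau\le R\tau$. Replacing $\widehat\phi$ by $\phi_0$ changes each summand by at most $|r|\omega(\sigma)$.

(ii) Lemma~\ref{lem:subset} with $X_u=w_u/\sigma$ and $z=\theta/\sigma$ gives $|\sum_{u\in S}w_u-\theta|\le\tau$. The remainder $\sum_{u\in S}w_u(y_u-x)$ is bounded by the second term of the claim.
\end{proof}

\paragraph{Tolerances}
In Theorem~\ref{thm:two}, put $\Gamma_l=\Lambda_l$. Let $D$ be a large constant, $m_L=1$, and $e_L=\epsilon$. For $0\le l<L$ define
\[
m_l=\lceil D\Gamma_l\rceil,\qquad e_l=\frac{e_{l+1}}{A_lB_{l+1}},\qquad \tau_l=\frac{e_l}{RL},
\]
where $A_l=R+2$ if target layer $l+1$ is built from two source layers and $A_l=1+\sigma_{l+2}m_l$ if it is built from one. Then $m_l$ is nonincreasing and $e_l$ is increasing in $l$. The smallness condition in both theorems is
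\begin{equation}\label{eq:small}
\omega(\sigma)\le\frac{e_l}{Rm_l}
\end{equation}
for the scale $\sigma$ of the additional layer in front of target layer $l+1$.

Suppose that a source channel reproduces each term of a channel of target layer $l+1$ within $A_le_l$, and its residual input, if any, within $e_l$. Then its error is at most
\begin{equation}\label{eq:step}
(TN_{w,l+1}+N_{m,l+1})A_le_l+e_l\le A_lB_{l+1}e_l=e_{l+1}.
\end{equation}

To build target layer $l+1$, we will use Lemma~\ref{lem:weight} at most $2Nm_l$ times, with $m=m_l$ and $\tau=\tau_l$. By a union bound, all uses in all layers succeed with probability at least $1-\delta$ provided that
\begin{equation}\label{eq:union}
\log\big(28NLm_l\tau_l^{-2}/\delta\big)\le m_l/K\qquad(0\le l<L).
\end{equation}
To check this, let $d=L-l$ and note that $\Gamma_l\ge\log(N/\delta)+d\log2$. For large $D$ and $s\ge l$ we have $A_s\le2D$, except in Theorem~\ref{thm:one}(a). There $A_s\le2D\Gamma_l$, and
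$d\log\Gamma_l=d\log d+d\log(\Gamma_l/d)\le2\Gamma_l$.
In every case, therefore,
\[
\log\frac1{e_l}=\log\frac1{\eta_l}+\sum_{s=l}^{L-1}\log A_s\le3\Gamma_l+d\log(2D).
\]
So the left side of Eq.~\eqref{eq:union} is $O(\Gamma_l\log D)$, with an implied constant that depends only on $R$, while the right side is at least $D\Gamma_l/K$. We fix $D\ge4KR$, depending only on $R$, such that Eq.~\eqref{eq:union} holds. The conditions on $m$ and $\sigma$ in Lemma~\ref{lem:weight} then hold as well; for (b), note that $\Lambda_l\ge\log4>1$ when $L\ge2$. Finally, $C=4D$ ensures $(c_l+1)m_l\le Cc_l\Gamma_l$, so the channels used below exist.

In both constructions, every prunable parameter that we do not explicitly keep is set to zero, and all error bounds are uniform over inputs and tensor entries.

\subsection{Proof of Thm.~\ref{thm:two} ($2L$-construction)}\label{app:two}
\begin{proof}
We show by induction that each channel $x_j^{(l)}$ is matched within $e_l$ by channel $y_j$ of source layer $2l$. For $l=0$, the $y_j$ are the input channels and a fictitious channel with value $1$.

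Assume the claim for $l$, so that $\norm{y_j}\le2$. Reserve $m_l$ channels of source layer $2l+1$ for each $j$. In each of them, keep only entry $q=1$ of the filter that reads $y_j$, or only the bias if $y_j$ is fictitious. These channels compute $\phi_0(\lambda_{ju}y_j)$ with independent $\lambda_{ju}\sim U[-\sigma_{2l+1},\sigma_{2l+1}]$.

For a term $\theta P_qx_j^{(l)}$ of target channel $i$, let $w_u$ be the weights at entry $q$ that lead from these channels to channel $i$ of source layer $2l+2$. Keep those selected by Lemma~\ref{lem:weight}(i). Different terms use disjoint sets of weights, so the choices do not conflict. The kept weights contribute
\[
P_q\sum_{u\in S}w_u\phi_0(\lambda_{ju}y_j).
\]
By the lemma and Eq.~\eqref{eq:small}, this is within $2e_l$ of $\theta P_qy_j$, and hence within $(R+2)e_l=A_le_l$ of the term. Eq.~\eqref{eq:step} completes the induction, and the case $l=L$ is the theorem.
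\end{proof}

\subsection{Proof of Thm.~\ref{thm:one} ($(L+1)$-construction)}\label{app:one}
\begin{proof}
We show for $1\le l\le L$ that source layer $l+1$ holds $m_l$ copies of each channel $x_i^{(l)}$, each with error at most $e_l$. Copy $u$ of channel $i$ has index $(u-1)(c_l+1)+i$.

No skip connection ends in the first target layer. For $l=1$, we therefore prune the first source layer as in Appendix~\ref{app:two} and make the selection in the second layer once for each of the $m_1\le m_0$ copies.

Assume the claim up to $l$ and fix a copy of a channel of target layer $l+1$. Each of its terms, inside or outside $\phi$, has the form $\theta P_qx_j^{(s)}$ with $1\le s\le l$. There are $m_s\ge m_l$ copies of $x_j^{(s)}$, with errors at most $e_s\le e_l$. Apply Lemma~\ref{lem:weight}(ii) to the weights at entry $q$ that lead from the first $m_l$ of them to the fixed copy, and keep the selected ones. The term is reproduced within
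\[
\tau_lRL+\sigma_{l+2}m_le_l=A_le_l.
\]
Again, different terms and different copies use disjoint sets of weights.

A residual connection from target layer $s$ has $c_s=c_{l+1}$, so both source layers are indexed alike. It passes copy $u$ of $x_i^{(s)}$ to copy $u$ of $x_i^{(l+1)}$. The former exists because $m_s\ge m_{l+1}$, and its error is at most $e_l$. Eq.~\eqref{eq:step} completes the induction, with at most $2Nm_{l+1}\le2Nm_l$ uses of the lemma. The case $l=L$ is the theorem.
\end{proof}

\section{Unequal Copies}\label{app:copies}
This section is not needed for the proofs. It explains why the factor $\sigma m$ in Lemma~\ref{lem:weight}(ii), which causes the extra term in Theorem~\ref{thm:one}(a), cannot simply be left out.

The error recursion in Appendix C.2 of \citet{conv} lets each target weight pass on the error of the previous layer with a factor of at most $1$. That is correct for identical copies, where the factor is $|\sum_{u\in S}w_u|$. But the copies come from different subset sums, and the worst-case factor is $\sum_{u\in S}|w_u|$. For example, the weights $0.9,-0.9,0.5$ represent $\theta=0.5$ exactly and turn the errors $e,-e,e$ into $2.3e$.

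No choice of subset keeps this factor bounded. Let $w_1,\dots,w_m\sim U[-1,1]$ be independent, and let $|\theta|>\tau$ and $H>0$. In a fixed set of $j+1$ weights, the absolute values of the first $j$ sum to at most $H$ with probability at most $H^j/j!$. Given those, the last weight brings the sum within $\tau$ of $\theta$ with probability at most $\tau$. There are at most $m^{j+1}/j!$ such sets, so
\[
\Pr\Big(\exists S:\ \Big|\sum_{u\in S}w_u-\theta\Big|\le\tau,\ \sum_{u\in S}|w_u|\le H\Big)\le m\tau\sum_{j\ge0}\frac{(mH)^j}{(j!)^2}\le m\tau\,e^{2\sqrt{mH}}.
\]
For $\tau=e^{-m/C}$ and $H=m/(16C^2)$, the right side is $me^{-m/(2C)}$, which tends to zero. Thus, with blocks of logarithmic size, every approximating subset has $\sum_{u\in S}|w_u|$ of order $m$ with high probability. This limits the worst-case recursion. It is not a lower bound on the width required by arbitrary LTs.

\end{document}
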